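# Exact Recovery Threshold in the Dynamic Binary Censored Block Model for Every Label Process

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies exact recovery in the dynamic binary censored block model when the past labels are hidden and the label history of a node has an arbitrary distribution. The memory of the labels and the number of snapshots may grow with the number of nodes $n$, and the snapshots may be sparse. The exact recovery threshold is determined for every such distribution. It consists of a local condition, that a node can be decoded when all other labels are known, and a global entropy condition. The global condition raises the required degree by a factor of at most two, and this constant is optimal. It is redundant for every process of memory $o(\ln n)$, but not for memory of order $\ln n$. When the total degree is logarithmic, semidefinite programming followed by local decoding attains the threshold for every process of memory at most $\frac15\log_2\ln n$. At memory $\log_2\ln n+\omega(1)$, polynomials of nearly linear degree can fail far above the threshold.**

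***Index Terms*—Community detection, dynamic censored block model, exact recovery, cavity method, semidefinite programming**

## I. Introduction

Community detection infers hidden node labels from pairwise observations. Its limits are usually studied in the stochastic block model and the censored block model (CBM) [1].

For exact recovery, the known sharp thresholds follow a common principle: all $n$ labels can be recovered once a single label can be recovered, with error probability $o(1/n)$, by a decoder that knows all the others. This holds for the binary CBM, where semidefinite programming (SDP) attains the threshold [2], [3], and for general and labeled block models with a fixed number of communities [4], [5]. For growing label alphabets, order-wise bounds that include an entropy term are given in [6], and a gap between SDP and the information limit is shown in [7].

For dynamic networks, detectability under Markov labels is studied in [8], and the mutual information for a fixed number of snapshots of large degree in [9]. Models with static labels and many snapshots are treated in [10], [11]. The starting point of this paper is the dynamic CBM of Zahedi Moghaddam, Esmaeili, and Nosratinia [12], in which a label depends on its $\tau$ previous values. There, $\tau$ is fixed, each snapshot has logarithmic degree, and the previous labels are inputs to the estimator. The threshold is again a single-node condition attained by SDP, and $\tau$ affects only its constants.

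This paper removes these restrictions and finds the threshold for recovering all snapshots, for *every* distribution of the label history. In this generality the single-node principle is false, and a second, global condition is needed. The principle is nevertheless always correct within a factor of two. When the degree summed over all snapshots is of order $\ln n$, the memory has the following effect.

| Memory $\tau$ | Is the single-node condition sufficient? | Is the threshold attained efficiently? |
|---|---|---|
| at most $\frac15\log_2\ln n$ | yes, for every process | yes, for every process |
| from $\log_2\ln n+\omega(1)$ to $o(\ln n)$ | yes, for every process | low-degree polynomials can fail |
| a large multiple of $\ln n$ | no, it can be off by a factor near 2 | not addressed |

The proofs build on several known ideas. The global condition uses the replica-symmetric potential, whose validity for fixed alphabets is established in [13], [14] through interpolation, the cavity scheme of [15], and the pinning lemma of [16]. We need a version with polynomially small error for growing alphabets, and we prove it in full. We also use node splitting as in [17], Grothendieck's inequality as in [18], an erasure argument in the spirit of [19], and an expansion argument familiar from random parity constraints [20].

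Section II gives the model, and Section III states the threshold. Section IV examines the role of the memory, with two examples. Section V contains the proofs, and Section VI concludes.

## II. Model and Settings

There are $n$ nodes and $T$ snapshots. The histories $\boldsymbol g_i=(g_i(1),\dots,g_i(T))$ are independent draws from a known distribution $\mu$ on $\{\pm1\}^T$. The adjacency matrix of snapshot $t$ has entries

$$A_{ij}(t)=g_i(t)g_j(t)Z_{ij}(t),\qquad Z_{ij}(t)\sim p(1-\xi)\delta_{+1}+p\xi\delta_{-1}+(1-p)\delta_0, \tag{1}$$

where the $Z_{ij}(t)$ are independent over unordered pairs and snapshots. The noise level $\xi\in(0,1/2)$ is fixed, and $\theta\triangleq1-2\xi$. The model has *degree* $d$ if $p=d/n$. The quantities $\mu$, $T$ and $d$ may depend on $n$ in any way, subject to

$$\max\{T,\ d,\ 1/d\}\le n^{o(1)}. \tag{2}$$

We say that $\mu$ has *memory* $\tau\ge1$ if the conditional law of a label given its past depends only on the previous $\tau$ labels and on $t$. This includes the model of [12].

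A snapshot is unchanged when all its labels are negated, so we name the two communities by revealing the labels of node 1. *Exact recovery* is possible if some estimator based on the snapshots and $\boldsymbol g_1$ finds all $nT$ labels with probability tending to one.

The threshold is expressed through a channel for a single history $\boldsymbol x\sim\mu$. Let $\pi=(\pi_1,\dots,\pi_T)$ be distributions on $[0,1]$. At each time $t$, the channel $Y_{d,\pi}$ gives a Poisson$(d)$ number of independent *looks*. A look consists of a reliability $r\sim\pi_t$ and a sign $y$ with conditional mean $\theta r x_t$. When $r\equiv1$ we write $Y_d$. This models what a node sees when all other labels are known. Let $P_e(d)$ be the minimum probability of error in decoding $\boldsymbol x$ from $Y_d$.

Entropies are in nats. Define

$$\kappa_k\triangleq\frac{\theta^{2k}}{2k(2k-1)},\qquad C_\xi\triangleq\sum_{k\ge1}\kappa_k,\qquad q_{t,k}\triangleq\int r^{2k}\,d\pi_t(r).$$

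Here $C_\xi$ is the capacity of the binary symmetric channel with crossover probability $\xi$. The *potential* is

$$\Phi(d)\triangleq\sup_\pi\Big\{H(\boldsymbol x\mid Y_{d,\pi})-\frac d2\sum_{t=1}^T\sum_{k\ge1}\kappa_k(1-q_{t,k})^2\Big\}. \tag{3}$$

The choices $r\equiv1$ and $r\equiv0$ give

$$\Phi(d)\ge H(\boldsymbol x\mid Y_d)\ge P_e(d),\qquad \Phi(d)\ge H(\boldsymbol x)-\tfrac12dT\,C_\xi. \tag{4}$$

Throughout, $\epsilon\in(0,1)$ is an arbitrary constant.

## III. Analysis of Arbitrary Label Processes

Consider the local and global conditions

$$\text{(L)}\quad nP_e(d)\to0,\qquad\qquad \text{(G)}\quad \Phi(d)\le n^{-c}\ \text{ for some fixed }c>0\text{ and all large }n.$$

The next two theorems show that together they characterize exact recovery, up to a factor $1\pm\epsilon$ in the degree.

**Theorem 1.** *For every $\mu$, if* (L) *and* (G) *hold at $d$, then exact recovery is possible at degree $(1+\epsilon)d$.*

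*Proof.* See Section V-A. □

**Theorem 2.** *For every $\mu$, if exact recovery is possible at degree $(1-\epsilon)d$, then* (L) *and* (G) *hold at $d$. If $nP_e(d)\to\infty$ or $\Phi(d)\ge n^{-1/3}$, then the success probability of every estimator at degree $(1-\epsilon)d$ tends to zero.*

*Proof.* See Section V-B. □

Up to subpolynomial factors, the two conditions merge into one: the threshold is the degree at which the potential crosses $1/n$.

**Corollary 1.** *If $n\Phi(d)\to0$, then exact recovery is possible at degree $(1+\epsilon)d$. If exact recovery is possible at degree $(1-\epsilon)d$, then $\Phi((1+\epsilon)d)\le n^{-1+o(1)}$.*

The cost of the global condition has a universal bound.

**Theorem 3.** *For every $\mu$, if* (L) *holds at $d$, then exact recovery is possible at degree $(2+\epsilon)d$.*

*Proof of Corollary 1 and Theorem 3.* See Section V-C. □

## IV. Dependence on the Order of the Memory

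The global condition matters only when the memory is long and the snapshots are sparse.

**Theorem 4.** *Suppose that $\mu$ has memory $\tau=o(\ln n)$, or that $d\to\infty$. If* (L) *holds at $d$, then exact recovery is possible at degree $(1+\epsilon)d$.*

*Proof.* See Section V-D. □

In the rest of this section, $dT=a\ln n$ for a fixed $a>0$, unless stated otherwise.

**Theorem 5.** *Suppose that $\mu$ has memory $\tau\le\frac15\log_2\ln n$ and is given by its transition probabilities. If* (L) *holds at $d$, then a polynomial-time algorithm based on semidefinite programming achieves exact recovery at degree $(1+\epsilon)d$.*

*Proof.* See Section V-E. □

The following examples show the limits of Theorems 3–5. Both are stationary, time-homogeneous and invariant under negation, as in [12].

### A. Example: a threshold set by channel capacity

Fix $\beta>0$. Let $M$ be a prime in $[n^\beta,2n^\beta]$, let $T=\lceil\ln^2n\rceil$, and let $w\in\{\pm1\}^{\mathbb Z_M}$. Each node reads the cyclic sequence $w$ from its own hidden position. That is, $x_t=\sigma w_{s+t}$, with $(\sigma,s)$ uniform on $\{\pm1\}\times\mathbb Z_M$.

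**Theorem 6.** *There is $\beta_0(\xi,\epsilon)$ such that, for fixed $\beta\ge\beta_0$ and fixed $a$, the following hold for all but a vanishing fraction of sequences $w$.*

1. *The process has memory $\lceil3\log_2M\rceil=O(\ln n)$.*
2. *Condition* (L) *holds if $aC_\xi\ge(1+\epsilon)\beta$.*
3. *Exact recovery is possible if $aC_\xi>2\beta$, and impossible if $aC_\xi<2\beta$.*

*Proof.* See Section V-F. □

At this threshold, the number of edges times $C_\xi$ equals the entropy of the labels. The example shows that the factor 2 in Theorem 3 and the order $o(\ln n)$ in Theorem 4 are optimal.

### B. Example: a computational gap at short memory

Let $T=2^k-1$, with $T/\ln n\to\infty$ and $T\le n^{o(1)}$. Let $\alpha$ generate the multiplicative group of $\mathbb F_{2^k}$. Put $x_t=\sigma(-1)^{\mathrm{Tr}(z\alpha^t)}$, with $(\sigma,z)$ uniform on $\{\pm1\}\times\mathbb F_{2^k}$. This is a linear shift register of memory $\tau=k+1$, which may exceed $\log_2\ln n$ by an arbitrarily slowly growing amount.

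A statistic $f$ has *degree at most $D$* if it is a sum of terms, each depending on at most $D$ edge signs. The terms may depend arbitrarily on the positions of the edges and on $\boldsymbol g_1$. This class contains all polynomials of degree $D$ in the entries $A_{ij}(t)$. Failure of such polynomials is standard evidence of computational hardness [21], though it is not a lower bound for all algorithms.

**Theorem 7.** *In this example, exact recovery is possible if $a(\sqrt{1-\xi}-\sqrt\xi)^2>2$, and hence at a degree $d\to0$. However, for every $d\le1/2$, every $f$ of degree at most $n/(13T^2)$, all $i\ne j$ and all $t$,*

$$\big(\mathbb E[f\,g_i(t)g_j(t)]\big)^2\le O(T^3/n)\,\mathbb E[f^2].$$

*Proof.* See Section V-G. □

## V. Proofs

Two facts are used repeatedly. First, by Fano's inequality and (2), a decoding error of at most $n^{-c}$ for $\boldsymbol x$ implies a conditional entropy of at most $n^{-c+o(1)}$.

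Second, a sign with mean $u$ has entropy $\ln2-\sum_k u^{2k}/(2k(2k-1))$. Let $\langle\cdot\rangle$ denote the posterior mean given the current data, and let $\chi$ be a $\pm1$-valued function of the labels. A new sign with conditional mean $\theta r\chi$ then lowers the conditional entropy of the labels by

$$\sum_k\kappa_kr^{2k}\big(1-\mathbb E\langle\chi\rangle^{2k}\big). \tag{5}$$

If the data contain a Poisson number of such observations, the average of (5) is minus the derivative of the entropy with respect to the Poisson mean.

### A. Proof of Theorem 1

In the *Poisson model* with $N$ nodes and rate $\rho$, each snapshot has Poisson$(\rho N^2/2)$ observations. Each is a uniform pair $(i,j)\in[N]^2$ with a sign of mean $\theta g_i(t)g_j(t)$. Let $H(N,\rho)$ be the conditional entropy of all labels, with no node revealed. Keeping the first observation of each pair of distinct nodes in each snapshot gives model (1) with $p=1-e^{-\rho}$.

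**Lemma 1.** $\ \Phi(d)\le H(n,d/n)/n\le\Phi(d)+n^{-1/8+o(1)}$.

*Proof.* For independent posterior samples $g^1,g^2,\dots$, define

$$Q_{t,k}\triangleq\frac1N\sum_{i=1}^N\prod_{l=1}^{2k}g_i^l(t).$$

The average of $\langle g_i(t)\rangle^{2k}$ over $i$ is $\langle Q_{t,k}\rangle$. The average of $\langle g_i(t)g_j(t)\rangle^{2k}$ over $(i,j)$ is $\langle Q_{t,k}^2\rangle$.

*Lower bound.* Fix $\pi$ and let $N=n$. For $s\in[0,1]$, let $H_s$ be the conditional entropy given the Poisson model of rate $sd/n$ and the channel $Y_{(1-s)d,\pi}$ at every node. By (5),

$$\frac1n\frac{\partial H_s}{\partial s}=d\sum_{t,k}\kappa_k\,\mathbb E\Big\langle q_{t,k}(1-Q_{t,k})-\frac{1-Q_{t,k}^2}2\Big\rangle=\frac d2\sum_{t,k}\kappa_k\Big(\mathbb E\big\langle(Q_{t,k}-q_{t,k})^2\big\rangle-(1-q_{t,k})^2\Big).$$

Drop the first square, integrate from $H_0=nH(\boldsymbol x\mid Y_{d,\pi})$, and take the supremum over $\pi$.

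*Upper bound.* Let $K_0=\lceil\sqrt n\rceil$. Draw $K$ uniformly from $\{0,\dots,K_0-1\}$, and add $K,\boldsymbol g_1,\dots,\boldsymbol g_K$ to the data. The resulting entropy satisfies $H(N,\rho)-K_0T\le H^*(N,\rho)\le NT$. Since $\Phi\ge0$, it suffices by telescoping to prove

$$H^*\Big(N+1,\frac d{N+1}\Big)-H^*\Big(N,\frac dN\Big)\le\Phi(d)+n^{-1/8+o(1)},\qquad n^{3/4}\le N<n. \tag{6}$$

Both systems extend the system with $N$ nodes and rate $d/(N+1)$. Call its data $W$ and its entropy $H^\circ$. Let $\pi_t$ be the empirical distribution of $|\mathbb E[g_i(t)\mid W]|$ over $i\in[N]$. Thus $\pi$ is a function of $W$, and $q_{t,k}=\langle Q_{t,k}\rangle$.

The second system in (6) adds, on average, at most $d/2$ observations per snapshot. They are independent given the labels, so their information is subadditive. By (5) and $\langle Q_{t,k}^2\rangle\ge q_{t,k}^2$,

$$H^\circ-H^*\Big(N,\frac dN\Big)\le\frac d2\,\mathbb E\sum_{t,k}\kappa_k(1-q_{t,k}^2). \tag{7}$$

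The first system adds a node with history $\boldsymbol x$. In each snapshot this node is compared with Poisson$(d')$ uniform partners, where $d'=dN/(N+1)$. Let $\Lambda$ be the list of partners and times, $m$ its length, and $\boldsymbol y$ the observed signs. The chain rule gives

$$H^*\Big(N+1,\frac d{N+1}\Big)-H^\circ=H(\boldsymbol x)+d'T(\ln2-C_\xi)-H(\boldsymbol y\mid W,\Lambda). \tag{8}$$

Generate $\tilde{\boldsymbol y}$ in the same way as $\boldsymbol y$, but draw the partner's label for each entry of $\Lambda$ independently from its marginal posterior. Given $W$, the pair $(\Lambda,\tilde{\boldsymbol y})$ is equivalent to the channel $Y_{d',\pi}$. Hence

$$H(\tilde{\boldsymbol y}\mid W,\Lambda)=\mathbb E\Big[H(\boldsymbol x)-H(\boldsymbol x\mid Y_{d',\pi})+d'\sum_t\Big(\ln2-\sum_k\kappa_kq_{t,k}\Big)\Big]. \tag{9}$$

It remains to compare $\boldsymbol y$ with $\tilde{\boldsymbol y}$. Given $m$, the partners are distinct and lie outside $[K_0]$, except with probability at most $m(m+K_0)/N$. Fix such a list. Let $h_l$ be the entropy of $\boldsymbol g_{l+1}$ given the pair observations in $W$ and $\boldsymbol g_1,\dots,\boldsymbol g_l$. By exchangeability, $h_l$ is nonincreasing, and the mean relative entropy between the joint posterior of the partners' histories and the product of its marginals is

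$$\frac1{K_0}\sum_{K=0}^{K_0-1}\sum_{l=0}^{m-1}(h_K-h_{K+l})\le\frac{m^2T}{K_0}.$$

By Pinsker's inequality and data processing, the total variation distance $\delta$ between the conditional laws of $\boldsymbol y$ and $\tilde{\boldsymbol y}$ has mean at most $m\sqrt{T/K_0}$. Two laws on $\{\pm1\}^m$ at distance $\delta$ have entropies within $\min\{m,\ m\delta+2\sqrt\delta\}$ of each other. Every fixed moment of $m$ is at most $n^{o(1)}$. Therefore

$$\big|H(\boldsymbol y\mid W,\Lambda)-H(\tilde{\boldsymbol y}\mid W,\Lambda)\big|\le n^{-1/8+o(1)}.$$

Substitute (9) into (8), and replace $d'$ by $d$ at a cost of $O(dT/N)$. The right side of (8) is then at most

$$\mathbb E\Big[H(\boldsymbol x\mid Y_{d,\pi})-d\sum_{t,k}\kappa_k(1-q_{t,k})\Big]+n^{-1/8+o(1)}.$$

Adding (7) and using $\frac12(1-q^2)-(1-q)=-\frac12(1-q)^2$ proves (6). □

**Lemma 2.** *Assume* (L) *at $d$, and consider model* (1) *with $p=O(d/n)$. Let $V$ be a set of nodes with $|V|p\ge d$. Let $\hat{\boldsymbol g}_j$, $j\in V$, be possibly randomized estimates that depend only on the histories and edges inside $V$. Condition on all these, and let $\delta_t$ be the fraction of $V$ that is mislabeled at time $t$. Then the history of any $i\notin V$ can be decoded with error probability*

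*(a) at most $n^{-1/2+o(1)}$, if $d\sum_t\delta_t=o(\ln n)$;*

*(b) $o(1/n)$, if $\sum_t\delta_t\le n^{-c}$ for a fixed $c>0$.*

*Proof.* Put $\rho=p/(1-p)$. The decoder treats the nonzero values $A_{ij}(t)\hat g_j(t)$, $j\in V$, as looks. It keeps each with probability $d/(|V|\rho)$ and applies the optimal rule for $Y_d$.

The Bernoulli$(p)$ mass function is at most $e^\rho/(1+\rho)\le e^{\rho^2/2}$ times the Poisson$(\rho)$ mass function. At the cost of a factor $e^{nT\rho^2/2}=1+o(1)$, we may therefore assume that each pair is observed Poisson$(\rho)$ times. The decoder then sees $Y_d$, except that the crossover probability at time $t$ is $\xi+\theta\delta_t$.

Let $R$ be the likelihood ratio of this experiment to $Y_d$. Under $Y_d$,

$$\mathbb E R^2=\exp\Big(\frac{d\theta^2}{\xi(1-\xi)}\sum_t\delta_t^2\Big),$$

so (a) follows from the Cauchy–Schwarz inequality.

For (b), each look contributes a factor of at most $1+n^{-c}/\xi$ to $R$. Thus $R\le2$ unless there are more than $n^{c/2}$ looks, which has probability $o(1/n)$. The error probability is at most $3P_e(d)+o(1/n)$. □

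Now let $p=(1+\epsilon)d/n$. Split the nodes $2,\dots,n$ into a bounded number of groups, so that the complement $V$ of each group satisfies $|V|p\ge(1+\epsilon/2)d$. Fix one such $V$, which contains node 1, and let $N=|V|$.

Let $\mathcal H(p')$ be the entropy of the labels in $V$ given the edges inside $V$, in model (1) with edge probability $p'$. Passing from the Poisson model of rate $d/N$ to model (1) discards, on average, at most $Td^2$ informative signs. Lemma 1, applied with $N$ nodes, and (G) give

$$\mathcal H(d/N)\le H(N,d/N)+Td^2\le Nn^{-c'}$$

for a fixed $c'>0$.

Let $v_t(p')$ be the mean posterior variance of $g_i(t)g_j(t)$. It is the same for all $i\ne j$ and is nonincreasing in $p'$. The derivative $-\mathcal H'(p')$ is the sum, over all pairs and times, of the information in that observation given all the others. The term $k=1$ of (5) therefore gives $-\mathcal H'(p')\ge\kappa_1\binom N2\sum_tv_t(p')$. Integrating over $[d/N,p]$ yields

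$$\sum_tv_t(p)\le n^{-c'+o(1)}.$$

The estimate $\hat g_j(t)=g_1(t)\,\mathrm{sign}\langle g_1(t)g_j(t)\rangle$ is wrong with probability at most $v_t(p)$. By Markov's inequality, $\sum_t\delta_t\le n^{-c'/2}$ with probability $1-o(1)$. Lemma 2(b) and a union bound then recover every node outside $V$. Repeating this for each group proves the theorem. □

### B. Proof of Theorem 2

Let $p=(1-\epsilon)d/n$. For large $n$ we have $p\le1-e^{-d/n}$.

*Local condition.* It suffices to consider the maximum a posteriori (MAP) estimator. Fix an order on histories and break ties lexicographically over the nodes. For $i\ge2$, let $E_i$ be the event that $\boldsymbol g_i$ is the first maximizer of

$$\boldsymbol x\mapsto\mu(\boldsymbol x)\prod_{j\ne i}\prod_t\big(1+\theta x_tg_i(t)Z_{ij}(t)\big).$$

Up to normalization, this is the posterior of $\boldsymbol g_i$ given the snapshots and all other histories. The MAP estimator can succeed only if every $E_i$ occurs.

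Node $i$ has Binomial$(n-1,p)$ looks per snapshot, and these can be simulated from $Y_d$. Hence $\mathbb P(E_i)\le1-P_e(d)$. Each of the independent variables $\boldsymbol g_i$ and $Z_{ij}(t)$ affects at most two of the events. For such a family, Finner's inequality [22] states that $\mathbb P(\bigcap_iE_i)\le\prod_i\mathbb P(E_i)^{1/2}$. The success probability is thus at most

$$\exp\big(-(n-1)P_e(d)/2\big).$$

*Global condition.* Let $\iota\triangleq-\ln\mathbb P(\boldsymbol g\mid\boldsymbol A)$, where $\boldsymbol g$ and $\boldsymbol A$ collect all labels and all snapshots. The snapshots can be simulated from the Poisson model of rate $d/n$, so Lemma 1 gives $\mathbb E\iota\ge n\Phi(d)$. Explicitly,

$$\iota=-\sum_i\ln\mu(\boldsymbol g_i)-\sum_{i<j,\,t}\ln\big(1+\theta Z_{ij}(t)\big)+\ln\sum_{\boldsymbol g'}\prod_i\mu(\boldsymbol g_i')\prod_{i<j,\,t}\big(1+\theta A_{ij}(t)g_i'(t)g_j'(t)\big).$$

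Resampling one $Z_{ij}(t)$ changes $\iota$ with probability at most $2p$, and then by $O(1)$. Resampling $\boldsymbol g_i$ changes the last term by at most a constant times the total degree of node $i$. Also $\mathbb E\ln^2\mu(\boldsymbol g_i)=O(T^2)$, because $\mathbb P(-\ln\mu(\boldsymbol g_i)>T+u)\le e^{-u}$. The Efron–Stein inequality gives $\operatorname{Var}\iota\le n^{1+o(1)}$.

As $\boldsymbol g_1$ varies, the MAP estimator produces at most $2^T$ candidates from $\boldsymbol A$. Its success probability is therefore at most

$$\mathbb P(\iota\le T+\ln n)+2^Te^{-T}/n.$$

If $\Phi(d)\ge n^{-1/3}$, then $\mathbb E\iota\ge n^{2/3}$, and this bound tends to zero by Chebyshev's inequality. Both arguments apply along subsequences, which proves the theorem. □

### C. Proof of Theorem 3 and Corollary 1

For $S\subseteq[T]$, let $Y_d^S$ be $Y_d$ with the looks at the times in $S$ removed.

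**Lemma 3.** *(a) $\Phi(2d)\le H(\boldsymbol x\mid Y_d)$.*

*(b) Let $u=\epsilon\kappa_1/(2\sum_kk^2\kappa_k)$. For every $\pi$, the set $S=\{t:1-q_{t,1}>u\}$ satisfies $H(\boldsymbol x\mid Y_{(1+\epsilon)d,\pi})\le H(\boldsymbol x\mid Y_d^S)$.*

*Proof.* Observe $\boldsymbol x$ through both $Y_{sd',\pi}$ and $Y^S_{(1-s)d}$. Integrating (5) over $s\in[0,1]$ gives

$$H(\boldsymbol x\mid Y_{d',\pi})-H(\boldsymbol x\mid Y_d^S)=\sum_{t,k}\kappa_k\big(d\,\mathbf 1(t\notin S)-d'q_{t,k}\big)e_{t,k}, \tag{10}$$

where $e_{t,k}=\int_0^1(1-\mathbb E\langle x_t\rangle_s^{2k})\,ds\in[0,1]$.

For (a), take $S=\emptyset$ and $d'=2d$. Since $(1-2q_{t,k})e_{t,k}\le(1-q_{t,k})^2$, the right side of (10) is at most the penalty term in $\Phi(2d)$.

For (b), take $d'=(1+\epsilon)d$. The terms with $t\in S$ are nonpositive. For $t\notin S$ we have $1-q_{t,k}\le ku$ and $e_{t,k}\le ke_{t,1}$. The sum over $k$ is therefore

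$$d\sum_k\kappa_k\big((1+\epsilon)(1-q_{t,k})-\epsilon\big)e_{t,k}\le d\,e_{t,1}\Big(2u\sum_kk^2\kappa_k-\epsilon\kappa_1\Big)=0.\qquad\square$$

If (L) holds at $d$, it also holds at $2d$, and Lemma 3(a) gives $\Phi(2d)\le n^{-1+o(1)}$. Theorem 3 now follows from Theorem 1.

The first part of Corollary 1 follows from (4) and Theorem 1. For the second part, Theorem 2 gives (L) and (G) at $d$. Suppose that $\pi$ has a nonnegative value in (3) at degree $(1+\epsilon)d$. More looks can only lower the entropy, so

$$\frac{\epsilon d}2\sum_{t,k}\kappa_k(1-q_{t,k})^2\le\Phi(d)\le n^{-c}.$$

The set $S$ of Lemma 3(b) is then empty for large $n$. Hence the value of $\pi$ is at most $H(\boldsymbol x\mid Y_d)\le n^{-1+o(1)}$. □

### D. Proof of Theorem 4

Since $\epsilon$ is arbitrary, it suffices by Theorem 1 to verify (G) at $(1+\epsilon)d$. With the constant $\gamma=\kappa_1u^2/2$, Lemma 3(b) gives

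$$\Phi((1+\epsilon)d)\le\max_{S\subseteq[T]}\big\{H(\boldsymbol x\mid Y_d^S)-\gamma d|S|\big\}. \tag{11}$$

The missing looks can be simulated from the labels in $S$, so $H(\boldsymbol x\mid Y_d^S)\le|S|+H(\boldsymbol x\mid Y_d)$. This settles the case $d\ge1/\gamma$.

Now let $d<1/\gamma$ and $\tau=o(\ln n)$. With probability $e^{-d|S'|}$, independently of $\boldsymbol x$, the channel $Y_d$ has no looks in a given set $S'$. By (L), for large $n$,

$$d|S'|\le\tfrac12\ln n\quad\Longrightarrow\quad\boldsymbol x\text{ is decoded from }Y_d^{S'}\text{ with error at most }n^{-1/2}. \tag{12}$$

Let $b=\lfloor\ln n/(2d)\rfloor\ge\ln n/(4d)$. Using at most $|S|/b$ cuts, divide $[T]$ into intervals $I$ with $|S\cap I|\le b$. Let $U$ consist of the $\tau$ labels that precede each cut. Then $H(U)\le4\tau d|S|/\ln n$.

Given $U$, the pairs formed by a segment $\boldsymbol x_I$ and its looks are independent across the intervals. Therefore

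$$H(\boldsymbol x\mid Y_d^S)\le H(U)+\sum_IH(\boldsymbol x_I\mid U,Y_d^{S\cap I})\le\frac{4\tau}{\ln n}\,d|S|+n^{-1/2+o(1)},$$

where the last step uses (12). For large $n$ we have $4\tau/\ln n\le\gamma$, so (11) is at most $n^{-1/2+o(1)}$. □

### E. Proof of Theorem 5

*Short lists.* Divide $[T]$ into $\min\{T,\lceil4a\rceil\}$ intervals of nearly equal length. Each interval $I$ has $d|I|=\Theta(\ln n)$, and either $|I|=1$ or $d|I|\le\frac12\ln n$.

In the latter case, $Y_d^I$ can be simulated from the labels outside $I$. By (12), these labels determine $\boldsymbol x_I$ with error at most $n^{-1/2}$. The best guess depends only on the $\tau$ labels on each side of $I$. In both cases, then, there is a list $\mathcal C_I$ of at most $4^\tau\le(\ln n)^{2/5}$ segments that contains $\boldsymbol x_I$ with probability at least $1-n^{-1/2}$. The Viterbi algorithm computes these lists, and the decoder of Lemma 2, in polynomial time.

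*Semidefinite program.* Fix an interval $I$ and a set $V'$ of $N=\Theta(n)$ nodes. On $V'$, define

$$\bar{\boldsymbol A}=\frac1{p\theta|I|}\sum_{t\in I}\boldsymbol A(t),\qquad G_{ij}=\frac1{|I|}\sum_{t\in I}g_i(t)g_j(t),$$

and solve

$$\hat{\boldsymbol G}=\arg\min_{\boldsymbol X}\ \|\boldsymbol X-\bar{\boldsymbol A}\|_F\quad\text{subject to}\quad\boldsymbol X\succeq0,\ \ X_{ii}=1. \tag{13}$$

An approximation of $\hat{\boldsymbol G}$ within $1/n$ serves equally well below.

Let $\boldsymbol E$ be the off-diagonal part of $\bar{\boldsymbol A}-\boldsymbol G$, which has mean zero given the labels. The matrix $\boldsymbol G$ is feasible, so the projection inequality and Grothendieck's inequality give

$$\|\hat{\boldsymbol G}-\boldsymbol G\|_F^2\le\operatorname{tr}\big(\boldsymbol E(\hat{\boldsymbol G}-\boldsymbol G)\big)\le4\max_{\boldsymbol u,\boldsymbol v\in\{\pm1\}^N}\boldsymbol u^{\mathsf T}\boldsymbol E\boldsymbol v.$$

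For fixed $\boldsymbol u$ and $\boldsymbol v$, the quantity $p\theta|I|\,\boldsymbol u^{\mathsf T}\boldsymbol E\boldsymbol v$ is a sum of independent bounded terms with total variance $O(N\ln n)$. By Bernstein's inequality and a union bound, its maximum is $O(N\sqrt{\ln n})$ with probability at least $1-e^{-N}$. Since $p|I|=\Theta(\ln n/N)$ and the nodes are exchangeable,

$$\mathbb E(\hat G_{ij}-G_{ij})^2=O\big((\ln n)^{-1/2}\big)\quad\text{for all }i,j. \tag{14}$$

Call the first $m=\lceil(\ln n)^{9/20}\rceil$ nodes of $V'$ *pivots*, and suppose for now that their segments on $I$ are known. Every other node $i$ copies the segment of the pivot $j$ that maximizes $\hat G_{ij}$.

The probability that no pivot has the same segment as $i$ is at most $|\mathcal C_I|/m+n^{-1/2}=o(1)$. If some pivot does, the fraction of wrong labels is

$$\frac{1-G_{ij}}2\le\max_{\text{pivots }l}|\hat G_{il}-G_{il}|.$$

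By (14), the mean of this maximum is $O(\sqrt m\,(\ln n)^{-1/4})=o(1)$. Doing this on every interval gives estimates on $V'$ with $d\sum_t\delta_t=o(\ln n)$, with probability $1-o(1)$.

*Refinement.* Choose a constant $L$ with $(1+\epsilon)(1-1/L)^2>1$. Split $[n]$ into $L$ nearly equal groups, and split the complement $V$ of each group into $L$ nearly equal subgroups. For each subgroup, run the previous step on its complement $V'$ in $V$, and decode the subgroup by Lemma 2(a). By Markov's inequality, the resulting estimates on $V$ have $\sum_t\delta_t\le n^{-1/3}$ with probability $1-o(1)$. Lemma 2(b) then recovers all nodes outside $V$.

*Unknown pivots.* There are $O(m)$ pivots in total, and all their segments lie in the lists with probability $1-o(1)$. Run the procedure for each of the $(\ln n)^{O(m)}=n^{o(1)}$ possible assignments. With probability $1-o(1)$, one of the outputs is the truth.

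Among the outputs that agree with $\boldsymbol g_1$, select the one of largest posterior probability, breaking ties as the MAP estimator does. By Theorem 4, the MAP estimator is correct with probability $1-o(1)$, so the truth is selected. □

### F. Proof of Theorem 6

Let $w$ be uniform. For $s\ne s'$, the pairs $\{s+t,s'+t\}$, $t\in[T]$, are some but not all of the edges of one cycle of length $M$, because $M$ is prime. They form a forest, so the products $w_{s+t}w_{s'+t}$ are independent uniform signs.

Let $\tau=\lceil3\log_2M\rceil$. The probability that two of the $2M$ histories agree on their first $\tau$ labels is at most $4M^22^{-\tau}=o(1)$. Otherwise, any $\tau$ consecutive labels determine the sign and the position, and hence the next label. This proves part 1 and gives $H(\boldsymbol x)=\ln2M$.

Suppose that $aC_\xi=(1+\eta)\beta$ for a fixed $\eta>0$. Given $Y_d$, assign to a candidate $\boldsymbol x'$ the score

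$$\psi(\boldsymbol x')=\sum\ln(1+\theta yx_t'),$$

where the sum runs over all looks, $t$ being the time of the look. Decode to the unique history whose score exceeds $(1+\eta/2)\beta\ln n$.

The score of the true history is a sum of Poisson$(a\ln n)$ independent bounded terms of mean $C_\xi$. By the Chernoff bound, it falls short with probability at most $n^{-c\beta}$, where $c=c(\xi,\eta)>0$. For a wrong history,

$$\mathbb E\big[e^{\psi(\boldsymbol x')}\mid\boldsymbol x,\boldsymbol x'\big]=\exp\Big(d\theta^2\sum_tx_tx_t'\Big).$$

This is at most 1 if $\boldsymbol x'=-\boldsymbol x$. For a different position, its average over $w$ is $\cosh(d\theta^2)^T\le e^{a^2/2}$. By Markov's inequality and a union bound, some wrong history passes with probability $O(n^{-\eta\beta/2})$. Thus, for all but a vanishing fraction of $w$,

$$P_e(d)\le n^{-c'\beta},\qquad c'=c'(\xi,\eta)>0. \tag{15}$$

Taking $\eta=\epsilon$ and $\beta_0=2/c'(\xi,\epsilon)$ proves part 2, since $P_e$ is nonincreasing in $d$.

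If $aC_\xi>2\beta$, then (15) applies at $d/2$, and Lemma 3(a) gives (G) at $d$. Part 2 gives (L). If $aC_\xi<2\beta$, then (4) gives $\Phi(d)\to\infty$. Both inequalities survive a small change in $a$, so Theorems 1 and 2 prove part 3. □

### G. Proof of Theorem 7

There are $2^{k+1}$ equally likely histories, and any two differ in at least $(T-1)/2$ positions. The Bhattacharyya bound gives

$$P_e(d)\le2^{k+1}\exp\Big(-\tfrac12d(T-1)\big(\sqrt{1-\xi}-\sqrt\xi\big)^2\Big).$$

The first claim follows from Theorem 4, applied with a slightly smaller $a$.

Let $X=g_i(t)g_j(t)$ and $D=n/(13T^2)$. The histories form a group under entrywise multiplication, so $\boldsymbol g_1$ is independent of $(\boldsymbol A,X)$. We may therefore fix its value in $f$.

Condition on the positions of the edges. Then $f$ is a linear combination of products of signs over edge sets $F$ with $|F|\le D$. Given $F$, add an extra edge $\{i,j\}$ in snapshot $t$, and let $O_v$ be the set of snapshots in which node $v$ then has odd degree. The mean of $X$ times the product of the signs in $F$ is

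$$\theta^{|F|}\prod_v\mathbb E\prod_{s\in O_v}x_s. \tag{16}$$

Any three labels of a history are independent and uniform. Hence (16) vanishes unless every nonempty $O_v$ has at least four elements. Suppose this holds, and let $\ell\le2D+2$ be the number of nodes with $O_v\ne\emptyset$.

For $d\le1/2$, the expected number of paths between two given nodes in one snapshot is at most $\sum_{h\ge1}d^h/n\le1/n$. If $\ell=0$, then $F$ contains a path from $i$ to $j$ in snapshot $t$. Such a path exists with probability at most $1/n$.

Otherwise $\ell\ge2$. In each snapshot, the nodes of odd degree can be paired by edge-disjoint paths. This gives at least $2\ell$ paths, of which at most one uses the extra edge. So there are $\ell$ nodes joined by $2\ell-1$ edge-disjoint observed paths, each within a single snapshot. The probability that such a configuration exists is at most

$$\binom n\ell\frac{\big(\binom\ell2T/n\big)^{2\ell-1}}{(2\ell-1)!}\le\Big(\frac{en}\ell\Big)^\ell\Big(\frac{\ell T}n\Big)^{2\ell-1}=eT\Big(\frac{e\ell T^2}n\Big)^{\ell-1}.$$

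For large $n$ we have $e\ell T^2/n\le1/2$ throughout the range of $\ell$, so the sum over $\ell\ge2$ is $O(T^3/n)$.

Thus, outside an event of probability $O(T^3/n)$ that depends only on the edge positions, the conditional mean of $fX$ is zero. The Cauchy–Schwarz inequality completes the proof. □

## VI. Conclusions

This paper determines the threshold for recovering all labels of the dynamic binary CBM, for every distribution of the label history. The threshold combines the single-node condition with a global entropy condition. The latter is redundant below logarithmic memory and never costs more than a factor of two in the degree. At logarithmic total degree, an algorithm based on semidefinite programming is optimal up to memory of order $\ln\ln n$, and a low-degree barrier appears at the same order. The exact constants in these two memory scales remain open. So does the threshold for recovering only the latest snapshot when the earlier ones cannot be recovered.
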